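\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\Gap}{{\tt gap}}
\newcommand{\Same}{{\tt same}}
\newcommand{\Low}{{\tt low}}
\newcommand{\Dvd}{{\tt dvd}}
\newcommand{\Wait}{{\tt wait}}

\title{Parameter Synthesis with One Parametric Clock Is Unsolvable When the Property Compares Elapsed Time with a Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We study parameter synthesis for timed automata with one parametric clock when the property, unlike the automaton, may compare further clocks with parameters. One such clock makes synthesis unsolvable. We show that for automata with a single clock and three integer parameters, it is undecidable whether, under every valuation, the final location can be reached at every nonnegative integer time. Hence emptiness of the feasible region is undecidable for a fixed safety property that has this time as a fourth parameter. With two such clocks, three parameters in total suffice. For linear expressions, discrete time and integer parameters, three is optimal: with two parameters, synthesis is solvable however many clocks the property reads. For polynomial expressions in the same setting, synthesis is solvable with one parameter and unsolvable with two.
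\end{abstract}

\section{Introduction}
\label{sec:intro}

The requirements on a real-time system often mention time spans that the system itself never measures. A controller may run all its jobs from one timer, and yet be required never to finish at the moment when a shared bus is reconfigured. If the job lengths and that moment are still to be chosen, the designer wants to know which choices are safe.

{\em Parametric timed automata} (PTAs) \cite{AHV} model this situation by allowing unknown constants in the constraints of a timed automaton \cite{AD}. The {\em parameter synthesis problem} asks for the feasible region, the set of all parameter valuations under which a given property holds.

\subsection{One parametric clock and observed clocks}

A standard way to obtain decidability is to let the automaton compare only one clock $x$ with parameters \cite{AHV,BBLS,BO}. Dai, Chen, Liu, Xia, Zhan and Larsen \cite{Dai} state that synthesis is then solvable for properties $\exists\Diamond\phi$ and $\forall\Box\phi$, with any number of parameters. They consider linear expressions with integer parameters and any number of other clocks, and polynomial expressions with real parameters and no other clock. They point out that, in contrast to \cite{BR}, equality is allowed in the property.

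Their grammar also lets $\phi$ compare clocks other than $x$ with parameters. We call such clocks {\em observed}. Their argument moves $\phi$ into the guards and then treats a single clock, so it does not cover observed clocks. This looks like a mild extension. An observed clock is compared with parameters only in the last state of a run, and the comparison cannot influence the run. We determine for how many parameters the extension is possible.

\subsubsection{Contribution}
Our main result is that one observed clock, which is never reset and occurs in no guard, makes synthesis unsolvable. The automaton has three parameters, and each of its atomic constraints compares $x$ with $0$, $1$ or a parameter. The property says that the final location is not occupied at time $\theta\ge0$, where $\theta$ is a fourth parameter. Thus Corollary~2 of \cite{Dai} needs the assumption that the property, as well as the automaton, has only one parametric clock.

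Table~\ref{tab} lists all our results. When the number of observed clocks is unrestricted, they give the exact threshold on the number of parameters for both kinds of expressions. We leave open the linear case with one observed clock and three parameters in total.

\begin{table}
\centering
\caption{Results for one parametric clock, discrete time and integer parameters. ``Params'' counts the parameters of the automaton and the property together. ``Unsolvable'' means that emptiness is undecidable for $\forall\Box$ properties; these rows also hold for dense time and for real parameters.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Expressions & Observed clocks & Params & Synthesis & Reference\\
\hline
linear & 1 & 4 & unsolvable & Corollary~\ref{cor:one}\\
linear & 2 & 3 & unsolvable & Theorem~\ref{thm:three}\\
linear & any & 2 & solvable & Theorem~\ref{thm:two}\\
\hline
polynomial & 1 & 2 & unsolvable & Theorem~\ref{thm:poly}\\
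polynomial & any & 1 & solvable & Theorem~\ref{thm:poly}\\
\hline
\end{tabular}
\end{table}

\subsubsection{Related work}
Bruy\`ere and Raskin \cite{BR} prove that model checking parametric TCTL with equality is undecidable over one parametric clock, and they solve synthesis for a fragment without equality. Their reduction starts from Presburger arithmetic with divisibility and spends one parameter on each variable. It needs alternating quantifiers over the parameters, since the existential fragment of that theory is decidable \cite{Lip}. Our reduction uses four parameters, no alternation and a single temporal operator.

Andr\'e, Arcile and Lefaucheux \cite{AAL} study the execution times of one-clock PTAs. They ask whether some valuation makes two sets of execution times equal, and show that this is undecidable for sufficiently many parameters and decidable for one. Their question has the form ``for some valuation, at all times''. Ours has the form ``for some valuation, at some time'', and concerns a single set of execution times.

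Tan and Wang \cite{TW} show that discrete-time reachability is undecidable with two clocks and two parameters. There the automaton tests and resets both clocks. By Theorem~\ref{thm:two}, two parameters do not suffice when the additional clocks are only observed.

We use several known ideas. Storing a tuple as remainders is G\"odel's coding (see \cite{Mat}), and the digit coding in Section~\ref{sec:poly} follows Matiyasevich and Robinson \cite{MR}. For the positive results we cut runs at the resets of $x$ as in \cite{AHV,BR}, guess last resets as in \cite{FQSW}, and use a parametric form of Presburger arithmetic as in \cite{AAL}.

\subsubsection{Organization}
Section~\ref{sec:pre} fixes the model. Sections~\ref{sec:one} and~\ref{sec:three} prove the lower bounds for one and two observed clocks. Section~\ref{sec:two} solves the case of two parameters, and Section~\ref{sec:poly} treats polynomial expressions.

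\section{Parametric Timed Automata}
\label{sec:pre}

\subsection{Preliminaries}

We use the model of \cite{Dai}. Clocks range over $\NN=\{0,1,\dots\}$ and parameters over $\ZZ$, except in Corollary~\ref{cor:real}. An {\em expression} is a polynomial in the parameters with integer coefficients. It is {\em linear} if its degree is at most one. An {\em atomic constraint} has the form $y\sim e$ or $y-y'\sim e$, where $y,y'$ are clocks, $e$ is an expression and ${\sim}\in\{<,\le,=,\ge,>\}$. It is {\em parametric} if $e$ contains a parameter, and {\em concrete} otherwise.

\begin{definition}[PTA]
A PTA $\TA$ has a finite set $X$ of clocks, finitely many locations with an initial one $q_0$, and finitely many edges. Each location has an invariant and each edge has a guard; both are conjunctions of atomic constraints. An edge may reset clocks to constants in $\NN$. We say that $\TA$ has {\em one parametric clock} $x$ if all its parametric constraints have the form $x\sim e$.
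\end{definition}

A parameter valuation $\gamma$ turns $\TA$ into a timed automaton $\TA[\gamma]$. A run starts in $q_0$ with all clocks zero. It proceeds by delays, which advance all clocks equally, and by edges whose guards hold. Invariants must hold throughout. All PTAs below have one parametric clock $x$.

\subsection{Two problems for PTA}

\begin{definition}[Properties]
A {\em state formula} $\phi$ is a Boolean combination of locations and atomic constraints. The property $\exists\Diamond\phi$ (respectively $\forall\Box\phi$) holds if some (respectively every) reachable state satisfies $\phi$. A clock other than $x$ is {\em observed} if it occurs in a parametric constraint of $\phi$.
\end{definition}

The {\em feasible region} of a property $\psi$ is $\Gamma(\TA,\psi)=\{\gamma\mid\TA[\gamma]\models\psi\}$. The {\em emptiness problem} asks whether it is empty, and the {\em synthesis problem} asks for a description of it. As in \cite{Dai}, a solution of the synthesis problem must allow one to decide emptiness.

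\subsection{Gap conditions}

For $f,g\in\NN$ let $\langle f,g\rangle=\{if+jg\mid i,j\in\NN\}$. A {\em gap condition} is a statement
\[
\Gap(f,g;c,d):\qquad \langle f,g\rangle\cap[c,d]=\emptyset ,
\]
where $f,g,c,d$ are expressions. We call $f,g$ its {\em generators} and $d-c+1$ its {\em length}.

Let $e$ be a linear expression with nonnegative coefficients, including the constant term. Write $e=\pi_1+\dots+\pi_k$, where each $\pi_i$ is a parameter or $1$. Let $\Wait(e)$ be a path of $k$ edges with guards $x=\pi_1,\dots,x=\pi_k$, each resetting $x$ to $0$. For $k\ge 1$, let $\Wait(<e)$ be the same path with guards $x\le\pi_1,\dots,x\le\pi_{k-1},x<\pi_k$. Suppose that all $\pi_i$ are positive and that the paths are entered with $x=0$. Then the first takes time exactly $e$, and the second takes any of the times $0,\dots,e-1$.

\begin{lemma}
\label{lem:gap}
Consider a finite conjunction of gap conditions and inequalities $e\ge0$, in which the inequalities imply that all generators are positive. One can construct $\TA$ and $\phi$, with one observed clock $z$, such that $\Gamma(\TA,\forall\Box\phi)$ is the solution set of the conjunction.
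\end{lemma}
\begin{proof}
The clock $z$ is never reset. For each inequality give $\phi$ the conjunct $z\ge-e$. It holds in all reachable states iff $e\ge0$.

For each $\Gap(f,g;c,d)$ add a location $q$, entered from $q_0$ under the guard $x=0$. Give $q$ two loops with guards $x=f$ and $x=g$, both resetting $x$ to $0$. The values of $z$ in the states with location $q$ and $x=0$ form the set $\langle f,g\rangle$. Give $\phi$ the conjunct $\neg(q\wedge x=0\wedge c\le z\le d)$. \qed
\end{proof}

\section{Parametric timed automata with one observed clock}
\label{sec:one}

We reduce from Hilbert's tenth problem in three steps.
\begin{enumerate}
\item A solution of a Diophantine system is stored in the remainders of two numbers $a$ and $b$. The single product $p=ab$ then performs all the multiplications of the system.
\item The conditions on these remainders are expressed by gap conditions. The number $a$ is not a parameter. It appears as the number of loops that a run must take in order to last about $p$ time units.
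\item All the intervals in these gap conditions lie around $p$, so the automaton can shift them to one instant.
\end{enumerate}

\subsection{Diophantine systems}

A {\em system} is a finite set of equations in unknowns $v_1,\dots,v_n\in\NN$, each of one of the forms
\[
\text{(E1) } v_i=c,\qquad
\text{(E2) } v_i+v_k=2v_j,\qquad
\text{(E3) } v_i=v_k(v_j-v_i+1),
\]
where $c\in\{0,1\}$. For an equation (E2) or (E3) we write $\delta=v_j-v_i+1$. A system is {\em regular} if, in every solution, $\delta\ne0$ for all its equations (E2).

\begin{lemma}
\label{lem:sys}
From a recursively enumerable set $S\subseteq\NN$ one can compute a regular system such that $S$ is the set of values of $v_1$ in its solutions.
\end{lemma}
\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, $S$ is effectively the projection of the set of solutions in $\NN$ of a polynomial equation. Move negative terms across and name all subterms. It remains to express sums and products.

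A product $\eta=\alpha\beta$ is expressed by
\[
\eta'=\eta+\alpha,\qquad \eta''=\eta'+\beta,\qquad \eta'=\alpha(\eta''-\eta'+1).
\]
Doubling is the equation $0+\alpha'=2\alpha$ of the form (E2), in which $\delta=\alpha+1>0$. After naming $4\alpha$, $4\beta$ and $2\eta$ by doubling, a sum $\eta=\alpha+\beta$ becomes $4\alpha+4\beta=2(2\eta)$. Here $\delta$ is odd. \qed
\end{proof}

\subsection{Reducing a system to conditions on remainders}

Fix a regular system. We use {\em columns} $1,\dots,N$. Column $i\le n$ belongs to the unknown $v_i$, and each equation (E2) or (E3) has two consecutive columns of its own. For $r\ge1$, column $t$ has the modulus
\[
m_t=1+2tr .
\]
Since $m_t$ is coprime to $2r$, consecutive moduli are coprime. If $N!$ divides $r$, all the moduli are pairwise coprime.

Let $a,b\in\NN$ and $p=ab$. The four numbers $a$, $p$, $p+b$, $p+2b$ are the {\em readings}. For a reading $F$ we write
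\[
\Same(F;s,t):\qquad F\bmod m_s=F\bmod m_t<r .
\]

\begin{definition}[Code]
\label{def:code}
The triple $(r,a,b)$ is a {\em code} if the following hold.
\begin{enumerate}
\item For each $i\le n$: $b\equiv1\pmod{m_i}$ and $p\bmod m_i<r$.
\item For each equation (E1): $p\equiv c\pmod{m_i}$.
\item For each column $t$ of an equation (E2): $\Same(p;t,i)$, $\Same(p+b;t,j)$ and $\Same(p+2b;t,k)$.
\item For each column $t$ of an equation (E3): $\Same(p;t,i)$, $\Same(p+b;t,j)$ and $\Same(a;t,k)$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:code}
If $(r,a,b)$ is a code, then the numbers $v_i=p\bmod m_i$ solve the system.

Conversely, let a solution be given. There are $r$, which can be taken divisible by any given positive integer, and residues of $a$ and $b$ modulo the pairwise coprime numbers $m_1,\dots,m_N$ with the following property. All $a,b$ with these residues form a code of that solution, and $p\bmod m_t<r$ for every $t\le N$.
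\end{lemma}
\begin{proof}
Let $(r,a,b)$ be a code. By item 1, the four readings have remainders $v_i$, $v_i$, $v_i+1$, $v_i+2$ modulo $m_i$; note that $v_i+2\le r+1<m_i$. Item 2 gives (E1).

For (E2), reduce the identity $p+(p+2b)=2(p+b)$ modulo $m_t$. By item 3, $m_t$ divides $v_i+v_k-2v_j$. This number has absolute value less than $2r$, so it is zero.

For (E3), item 4 gives $p\equiv v_i$, $b\equiv\delta$ and $a\equiv v_k$ modulo both moduli of the equation. They are coprime, so their product divides $v_i-v_k\delta$. The product exceeds $4r^2$, while $|v_i-v_k\delta|<r+r^2$. Hence $v_i=v_k\delta$.

Conversely, take $r>2+\max_i v_i$ divisible by $N!$, by the given integer, and by the number $\delta\ne0$ of every equation (E2). Each such $\delta$ is then invertible modulo every $m_t$. Prescribe
\[
(a,b)\equiv
\begin{cases}
(v_i,\,1) & \text{in column } i\le n,\\
(v_i\delta^{-1},\,\delta) & \text{in the columns of an equation (E2)},\\
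(v_k,\,\delta) & \text{in the columns of an equation (E3)}.
\end{cases}
\]
In all three cases $p\equiv v_i$. In the last two, $p+b\equiv v_j+1$. In the second, $p+2b\equiv 2v_j-v_i+2=v_k+2$. All items of Definition~\ref{def:code} follow. \qed
\end{proof}

\subsection{Reducing remainders to gap conditions}

From now on $b$ abbreviates $u+1$. We first make $p$ a multiple of $b$ and bound the quotient on both sides.

\begin{lemma}
\label{lem:quot}
Let $u,W\ge1$ and $p\ge0$. The conditions
\begin{equation}
\label{eq:quot}
\Gap(b,b;\,p-u,\,p-1),\qquad \Gap(b,b+W;\,p-W,\,p-1)
\end{equation}
hold iff $p=ab$ for some $a\in\NN$ with $aW\le u$. If they hold and $W\ge2$, then
\begin{equation}
\label{eq:large}
\Gap(u,u;\,p-W,\,p)
\end{equation}
holds iff $a>W$.
\end{lemma}
\begin{proof}
The first condition says that $b$ divides $p$, so let $p=ab$. The elements of $\langle b,b+W\rangle$ are the numbers $kb+jW$ with $0\le j\le k$.

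Suppose $aW<b$. The elements with $k\ge a$ are at least $p$. Those with $k<a$ are at most $(a-1)(b+W)<p-W$. So the second condition holds.

Suppose $aW\ge b$. Then $j=\lceil b/W\rceil-1$ lies in $[0,a-1]$, and the element $(a-1)b+jW$ lies in $[p-W,p-1]$. So the second condition fails.

If $a=0$, then (\ref{eq:large}) fails. Otherwise $u\ge2a>a$. As $p=au+a$, the largest multiple of $u$ not exceeding $p$ is $p-a$. This gives the last claim. \qed
\end{proof}

\subsubsection*{Example 1}
Take $u,p\ge1$, the conditions (\ref{eq:quot}) with $W=1$, and $\Gap(u,u;p-u+1,p-1)$. They say that $p=a(u+1)$ with $1\le a\le u$ and that $u$ divides $p$. Hence $a=u$. By Lemma~\ref{lem:gap}, the parabola $\{(u,u^2+u)\mid u\ge1\}$ is a feasible region with linear expressions and one observed clock. So already for two parameters, neither polyhedra nor Presburger formulas can describe all feasible regions.

\medskip
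In the next two lemmas we assume that $r\ge1$, $W\ge2$ and
\begin{equation}
\label{eq:scale}
p=ab,\qquad W<a,\qquad aW\le u .
\end{equation}
For a reading $F$ and a modulus $m$, define the {\em probe}
\[
(f,g,\widehat F)=
\begin{cases}
(u,\ u+m,\ p) & \text{for the reading } a,\\
(m,\ m,\ F) & \text{for the other three readings}.
\end{cases}
\]
No entry of a probe mentions $a$.

\begin{lemma}
\label{lem:probe}
Let $1\le m\le W$. The only element of $\langle f,g\rangle$ in $[\widehat F-m+1,\widehat F]$ is $\widehat F-(F\bmod m)$. Hence the condition
\[
\Low(F,m):\qquad\Gap(f,g;\,\widehat F-m+1,\,\widehat F-r)
\]
holds iff $F\bmod m<r$.
\end{lemma}
\begin{proof}
Only the reading $a$ needs an argument. We have $p=au+a$, and the elements are $ku+jm$ with $0\le j\le k$. If $k>a$, the element is at least $au+u>p$. If $k<a$, it is at most $(a-1)(u+m)\le au-m\le p-m$, because $am\le u$. If $k=a$, it lies in the interval iff $j=\lfloor a/m\rfloor$. This $j$ is at most $k$, and the element is $p-(a\bmod m)$. \qed
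\end{proof}

\begin{lemma}
\label{lem:dvd}
Let $2r<m\le W$ and $1\le l\le u$. The condition
\[
\Dvd(m,l):\qquad\Gap(m,l;\,p-m+1,\,p-r)
\]
holds iff $m$ divides $l$ and $p\bmod m<r$.
\end{lemma}
\begin{proof}
If $m$ divides $l$, then $\langle m,l\rangle=m\NN$ and the condition says that $p\bmod m<r$.

Otherwise $d=\gcd(m,l)\le m/2$. For $0\le k<m$, the remainders $(p-kl)\bmod m$ run through all numbers in $[0,m-1]$ congruent to $p$ modulo $d$. So one of them, say $\rho$, is at least $m-d>r$. For the corresponding $k$ we have $kl<Wu<p$. Thus $p-\rho=kl+m\lfloor(p-kl)/m\rfloor$ belongs to $\langle m,l\rangle$, and the condition fails. \qed
\end{proof}

To compare two columns we would like to use the modulus $m_sm_t$, which is not linear in $r$. We introduce a parameter $w$ and use instead
\[
L_{s,t}=1+2(s+t)r+4st\,w .
\]
It equals $m_sm_t$ when $w=r^2$. Put $W=L_{N,N}$, and let $\mathcal{G}$ consist of the following gap conditions in $r,w,u,p$:
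\begin{enumerate}
\item[(G1)] the conditions (\ref{eq:quot}) and (\ref{eq:large});
\item[(G2)] $\Dvd(m_i,u)$ for each $i\le n$;
\item[(G3)] $\Gap(m_i,m_i;\,p-c-m_i+1,\,p-c-1)$ for each equation $v_i=c$;
\item[(G4)] $\Dvd(m_s,L_{s,t})$, $\Dvd(m_t,L_{s,t})$ and $\Low(F,L_{s,t})$ for each condition $\Same(F;s,t)$ in Definition~\ref{def:code}.
\end{enumerate}

\begin{lemma}
\label{lem:G}
As $(r,w,u,p)$ ranges over the solutions of $\mathcal{G}$ with $r,w,u\ge1$ and $p\ge0$, the tuple $(p\bmod m_i)_{i\le n}$ ranges over exactly the solutions of the system.
\end{lemma}
\begin{proof}
Take such a solution of $\mathcal{G}$. By (G1) and Lemma~\ref{lem:quot}, (\ref{eq:scale}) holds. All $m_t$ and $L_{s,t}$ are at most $W$, and $W\le u$, so Lemmas~\ref{lem:probe} and~\ref{lem:dvd} apply. Conditions (G2) and (G3) give items 1 and 2 of Definition~\ref{def:code}. By (G4), $F$ has a remainder less than $r$ modulo a common multiple of $m_s$ and $m_t$. This gives $\Same(F;s,t)$. So $(r,a,b)$ is a code, and Lemma~\ref{lem:code} yields a solution of the system.

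Conversely, given a solution of the system, take $r$ and the residues from Lemma~\ref{lem:code} and put $w=r^2$. By the Chinese remainder theorem, choose first $a>W$ and then $b>aW$ with these residues. Then (G1)--(G3) hold. So does (G4), because $L_{s,t}$ is the product of the coprime numbers $m_s,m_t$, and $p\bmod m_t<r$ in every column. \qed
\end{proof}

\subsection{Moving the gap conditions into the automaton}

\begin{theorem}[One clock and three parameters]
\label{thm:one}
The following problem is undecidable. The input is a PTA $\TA$ with a single clock $x$, three parameters and a location $q_f$, in which every atomic constraint compares $x$ with $0$, $1$ or a parameter. The question is whether for every valuation $\gamma$ and every $\theta\in\NN$, some run of $\TA[\gamma]$ is in $q_f$ at time $\theta$.
\end{theorem}
\begin{proof}
Build $\mathcal{G}$ from the system that Lemma~\ref{lem:sys} gives for a set $S$. Every condition in $\mathcal{G}$ has the form $\Gap(f,g;p+c,p+d)$ with $f,g,c,d$ linear in $r,w,u$. The generators have nonnegative coefficients. So do the lengths, which are $u$, $W$, $W+1$, $m_t-r$, $m_i-1$ and $L_{s,t}-r$. Choose $K\ge1$ so large that, for
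\[
D=K(1+r+w+u),
\]
every $D-d$ has nonnegative coefficients. We interpret $p$ as $\theta-D$.

The automaton has the parameters $r,w,u$. Its location $q_f$ has the invariant $x\le0$ and is entered with $x$ reset to $0$, so no time passes there. From $q_0$, at time $0$, the automaton chooses one of the following branches, all of which end in $q_f$.
\begin{itemize}
\item For each parameter $\pi$ there is a branch with the guard $x=0\wedge x\ge\pi$, followed by an arbitrary delay. If some parameter is not positive, these branches realize every $\theta\in\NN$. Otherwise they are disabled. Assume the latter below.
\item One branch is $\Wait(<D)$. It realizes exactly those $\theta\in\NN$ with $p<0$.
\item For each $\Gap(f,g;p+c,p+d)$ in $\mathcal{G}$, a branch starts in a location with two cycles $\Wait(f)$ and $\Wait(g)$. It leaves this location with $x=0$ and continues with $\Wait(D-d)$ and $\Wait(<d-c+1)$. Its durations form the set $\langle f,g\rangle+[D-d,D-c]$. This set contains $\theta=p+D$ iff the gap condition fails.
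\end{itemize}
Thus no run is in $q_f$ at time $\theta$ iff $r,w,u\ge1$, $p\ge0$ and $\mathcal{G}$ holds. By Lemma~\ref{lem:G}, such $r,w,u,\theta$ exist iff $S\ne\emptyset$. This is undecidable. \qed
\end{proof}

\begin{corollary}
\label{cor:one}
For the automata of Theorem~\ref{thm:one}, extended by a clock $z$ that is never reset or tested and by a fourth parameter $\theta$, the emptiness problem is undecidable for the fixed property
\[
\psi_0=\forall\Box\bigl(z\ge-\theta\ \wedge\ \neg(q_f\wedge z=\theta)\bigr).
\]
Moreover, for every recursively enumerable $S\subseteq\NN$ there are such an automaton $\TA$ and a linear expression $D$ with
\[
S=\{(\theta-D)\bmod(2r+1)\mid(r,w,u,\theta)\in\Gamma(\TA,\psi_0)\}.
\]
\end{corollary}
\begin{proof}
The first conjunct says that $\theta\ge0$. Both claims follow from the proof above, since $v_1=p\bmod m_1$. \qed
\end{proof}

\section{Parametric timed automata with two observed clocks}
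\label{sec:three}

The parameter $w$ served only to compare columns. A second observed clock can do this instead.

\begin{theorem}[Three parameters]
\label{thm:three}
Emptiness of $\Gamma(\TA,\forall\Box\phi)$ is undecidable for linear expressions, two observed clocks and three parameters in total. The observed clocks occur in no guard or invariant. One is never reset, and the other is reset at most once in a run.
\end{theorem}
\begin{proof}
The parameters are $r,u,p$. Give each condition $\Same(F;s,t)$ of Definition~\ref{def:code} a new column $h$. Let $N'$ be the total number of columns and put $W=m_{N'}$. Require $r,u\ge1$, $p\ge0$ and (G1)--(G3). In place of (G4) require, for both $\tau=s$ and $\tau=t$,
\begin{equation}
\label{eq:read}
\Low(F,m_\tau)\qquad\text{and}\qquad m_h\ \text{ divides }\ (F\bmod m_\tau)+b .
\end{equation}
Then the two remainders are less than $r$ and congruent modulo $m_h>r$, so they are equal. Hence these requirements yield a code.

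Conversely, given a solution of the system, apply Lemma~\ref{lem:code} with $r$ divisible by $N'!$. For each new column $h$ prescribe also $b\equiv-v\pmod{m_h}$, where $v$ is the common remainder in its condition $\Same(F;s,t)$. Choosing $a>W$ and $b>aW$ with all these residues satisfies the requirements.

Lemma~\ref{lem:gap} expresses everything except the divisibilities in (\ref{eq:read}). For each of these, let $(f,g,\widehat F)$ be the probe of $F$ and $m_\tau$, and add a branch with two locations, entered at time $0$. The first has a loop of duration $m_h$. An edge with guard $x=0$ resets a clock $y$ to $0$ and leads to the second location $q$, which has loops of durations $f$ and $g$. The states with location $q$ and $x=0$ are exactly those with $y\in\langle f,g\rangle$ and $z-y\in m_h\NN$. Give $\phi$ the conjunct
\[
\neg\bigl(q\ \wedge\ x=0\ \wedge\ \widehat F-m_\tau<y\le\widehat F\ \wedge\ \widehat F+b-m_h<z<\widehat F+b\bigr).
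\]
Let $v=F\bmod m_\tau$. Given (G1), Lemma~\ref{lem:probe} shows that the constraint on $y$ selects $y=\widehat F-v$. So the conjunct is violated iff some $j\in\NN$ satisfies $v+b-m_h<jm_h<v+b$. This happens iff $m_h$ does not divide $v+b$.

The feasible region is therefore nonempty iff the system has a solution. \qed
\end{proof}

\section{Parametric timed automata with two parameters}
\label{sec:two}

We now allow any number of clocks besides $x$, with arbitrary concrete constraints in $\TA$ and arbitrary constraints in $\phi$. By Example~1, we need a description language stronger than Presburger arithmetic.

\subsection{One-parametric Presburger arithmetic}

The logic $\mathrm{PrA}[t]$ is first-order logic over $(\ZZ;0,1,+,\le)$ extended by the function $n\mapsto t\cdot n$. Here $t$ is one distinguished integer variable that is never quantified.

\begin{theorem}[\cite{BGW}; Section 1 and Theorem 2 of \cite{MS}]
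\label{thm:pra}
It is decidable whether a $\mathrm{PrA}[t]$ formula holds for some value of $t$ and of its other free variables. The logic has effective quantifier elimination once the functions $n\mapsto\lfloor n/|f(t)|\rfloor$ for $f\in\ZZ[t]$ are added.
\end{theorem}

We also use Parikh's theorem \cite{Par} in the following form. The vectors of edge multiplicities of the paths between two vertices of a finite graph form an effectively Presburger-definable set.

\subsection{Reducing clock values to weights}

Since $\Gamma(\TA,\forall\Box\phi)$ is the complement of $\Gamma(\TA,\exists\Diamond\neg\phi)$, we fix a property $\exists\Diamond\phi$. Let $\bar e$ list the values of all expressions in $\TA$ and $\phi$. For now we treat these values as independent integer variables. Let $C$ bound the absolute values of the concrete constants and reset values of $\TA$, and put $B=C+\max_i|e_i|$.

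Split delays into unit {\em ticks}, which is harmless because invariants are convex. We form a finite graph $G$ whose edges are the ticks and the edges of $\TA$. A vertex records
\begin{itemize}
\item the location;
\item each clock value, truncated at $2C+1$, and each difference of two clocks, clipped to $[-C-1,C+1]$;
\item a set $Z\subseteq X$ of clocks that will not be reset again.
\end{itemize}
The truncated data decide all concrete constraints of $\TA$, and they can be updated under ticks and resets. The parametric guards and invariants remain as guards on the edges of $G$. For given $\bar e$, each of them confines $x$ to a possibly empty interval. The initial invariant is a Presburger condition on $\bar e$.

A clock may join $Z$ at the start or in a step that resets it, and it may not be reset afterwards. Edges carry weights in $\NN^X$. A tick has as its weight the indicator vector $\mathbf{1}_Z$. Another edge has weight $c$ in coordinate $y$ if it resets $y$ to $c$ and adds $y$ to $Z$, and weight $0$ in that coordinate otherwise.

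If a run of $G$ ends with $Z=X$, its total weight is its final clock valuation. Call such a run a {\em witness} if its final location and total weight satisfy $\phi$. Then $\exists\Diamond\phi$ holds iff a witness exists.

Cut a run into {\em phases} after each step that resets $x$. The last phase contains no such step and may be empty. The first vertex of a phase determines the exact value of $x$. Hence phases can be concatenated whenever their end vertices match.

\begin{lemma}
\label{lem:phase}
For vertices $s,s'$, the existence of a phase from $s$ to $s'$ with duration $d$ and weight $\nu$ is an effectively Presburger-definable condition on $(d,\nu,\bar e)$. This holds both for phases ending in a reset of $x$ and for last phases.
\end{lemma}
\begin{proof}
Until it is reset, $x$ does not decrease. So the truth value of each guard changes at most twice. A phase thus consists of a bounded number of single steps and of stretches in which no guard changes its truth value.

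Take a finite disjunction over the single steps, the end vertices of the stretches, and the set of edges allowed in each stretch. Parikh's theorem describes the edge multiplicities in a stretch. The weights, the durations and the values of $x$ at the ends of the stretches are affine functions of these multiplicities. It remains to require the guards of the single steps, and the guards of the allowed edges at both ends of each stretch. \qed
\end{proof}

A phase is {\em plain} if it ends in a reset of $x$ and does not change $Z$. A run has at most $|X|+1$ other phases. The {\em type} $\sigma$ of a plain phase is its pair of end vertices, and $Z_\sigma$ is their common set $Z$. A plain phase of type $\sigma$ and duration $d$ has weight $d\,\mathbf{1}_{Z_\sigma}$.

\begin{lemma}
\label{lem:normal}
One can compute a finite set $H$ of affine forms in $\bar e$, with rational coefficients, such that whenever a witness exists, there is one with the following properties.
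\begin{enumerate}
\item[(a)] For each type, all but at most one of the plain phases of that type have a duration $h(\bar e)$ with $h\in H$.
\item[(b)] If $n$ plain phases have the same type and the same duration $d$, then $(n-1)d\le B$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:phase} and Presburger quantifier elimination, the possible durations $d$ of each type are defined by a Boolean combination of congruences and inequalities $\alpha d\le\lambda(\bar e)$. Let $M$ be a positive common multiple of all the moduli. Call $d$ {\em critical} if $|\alpha d-\lambda(\bar e)|\le|\alpha|M$ for one of these inequalities with $\alpha\ne0$. Let $H$ consist of the corresponding forms $(\lambda+c)/\alpha$ with $c\in\ZZ$ and $|c|\le|\alpha|M$. Every critical duration is the value of a form in $H$. If a noncritical $d$ is a possible duration for a type, then so are $d-M$ and $d+M$.

Take a witness with the least number of phases. If two plain phases of one type have noncritical durations $d\le d'$, replace them by phases of that type with durations $d-M$ and $d'+M$. This preserves the number of phases, the total duration and the total weight. It increases the sum of the squared durations, so it can be done only finitely often. We obtain (a).

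Suppose that (b) fails for $n$ phases of type $\sigma$. Delete the part of the run from the start of the first of them to the start of the second. The result is a run with fewer phases. The final values of the clocks in $Z_\sigma$ all drop by the same amount, and the other final values do not change.

In both runs, more than $B$ time units pass while $Z=Z_\sigma$. So every $y\in Z_\sigma$ ends with $y>B$. Every $y'\notin Z_\sigma$ is reset later, to a value at most $C$, so at the end $y-y'>B-C=\max_i|e_i|$. Hence each atom of $\phi$ has the same truth value at the end of both runs. The shorter run is a witness, which contradicts minimality. \qed
\end{proof}

\subsection{Computing the feasible region}

We express the existence of a witness by a formula $\Phi$, which asserts the initial invariant and the existence of the following data.
\begin{enumerate}
\item A bounded number of individual phases, described by Lemma~\ref{lem:phase}. They are the phases that are not plain, and at most one plain phase of each type.
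\item For each type $\sigma$ and each $h\in H$, a number $n_{\sigma,h}\in\NN$ of further plain phases. If $n_{\sigma,h}>0$, then $h(\bar e)$ must be a possible duration for $\sigma$.
\end{enumerate}
The formula requires that these phases, apart from the last one, can be arranged into a path from an initial vertex to the start of the last one. This is a Presburger condition by Parikh's theorem. It also requires that the last phase ends with $Z=X$, and that $\phi$ holds for the final location and the weight
\[
(\text{sum of the individual weights})+\sum_{\sigma,h}n_{\sigma,h}\,h(\bar e)\,\mathbf{1}_{Z_\sigma}.
\]

Any data satisfying $\Phi$ give a witness. By Lemma~\ref{lem:normal}, if a witness exists, then $\Phi$ is satisfied by data with
\begin{equation}
\label{eq:bound}
(n_{\sigma,h}-1)\,h(\bar e)\le B\qquad\text{whenever } n_{\sigma,h}>0 .
\end{equation}
The only terms of $\Phi$ outside Presburger arithmetic are the products $n_{\sigma,h}\,h(\bar e)$.

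\begin{theorem}[Two parameters]
\label{thm:two}
Let time be discrete. Let $\TA$ have one parametric clock, and let $\psi$ be $\exists\Diamond\phi$ or $\forall\Box\phi$ with any number of observed clocks. Suppose that all expressions are linear in two integer parameters. One can compute linear forms $t_1,\dots,t_J$ and $\mathrm{PrA}[t]$ formulas $\Psi_1,\dots,\Psi_J$ with
\[
\Gamma(\TA,\psi)=\bigcup_{j=1}^J\{\gamma\in\ZZ^2\mid\Psi_j(\gamma)\text{ holds for }t=t_j(\gamma)\}.
\]
Emptiness of this set is decidable, so the synthesis problem is solvable.
\end{theorem}
\begin{proof}
Each $h\in H$ is now an affine function of $\gamma$. Choose nonzero, pairwise nonproportional homogeneous integer forms $t_1,\dots,t_J$, with $J\ge1$, such that each $h$ equals $\alpha t_i+c$ for some $i$ and some rationals $\alpha,c$. The Presburger-definable sets
\[
K_j=\{\gamma\mid |t_j(\gamma)|\le|t_i(\gamma)|\text{ for all }i\}
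\]
cover $\ZZ^2$. Fix $j$. We rewrite the products in $\Phi$ for $\gamma\in K_j$.

If $h=\alpha t_j+c$, which includes constant $h$, then after clearing denominators $n_{\sigma,h}h$ is a $\mathrm{PrA}[t]$ term with $t=t_j(\gamma)$.

Otherwise $h=\alpha t_i+c$ with $i\ne j$ and $\alpha\ne0$. Since there are only two parameters, every expression is an affine function of $t_i$ and $t_j$. On $K_j$ we have $|t_j|\le|t_i|$. Hence $B\le\kappa(1+|h|)$ on $K_j$, for a computable constant $\kappa$. If $n_{\sigma,h}>0$, then $h$ is a duration and so lies in $\NN$. Either $h=0$ and the product vanishes, or $h\ge1$ and (\ref{eq:bound}) gives $n_{\sigma,h}\le1+2\kappa$. So the product can be replaced by a finite case distinction.

This gives a $\mathrm{PrA}[t]$ formula that defines $\Gamma(\TA,\exists\Diamond\phi)$ on $K_j$. For $\forall\Box\phi$, apply the construction to $\neg\phi$ and negate the result. In either case let $\Psi_j$ be the conjunction of this formula with $\gamma\in K_j$. By Theorem~\ref{thm:pra}, satisfiability of each $\Psi_j\wedge t=t_j(\gamma)$ is decidable. \qed
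\end{proof}

\section{Parametric timed automata with polynomial expressions}
\label{sec:poly}

Polynomial expressions lower the threshold by one parameter.

\begin{theorem}[Polynomial expressions]
\label{thm:poly}
Consider PTAs with one parametric clock and polynomial expressions, in discrete time and with integer parameters.
\begin{enumerate}
\item With one parameter in total, synthesis is solvable for any number of observed clocks.
\item With two parameters in total and one observed clock, emptiness of $\Gamma(\TA,\forall\Box\phi)$ is undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
If $t$ is the only parameter, every $e_i$ and every $h(\bar e)$ is a polynomial in $t$. After clearing denominators, $\Phi$ is a $\mathrm{PrA}[t]$ formula. The first claim follows from Theorem~\ref{thm:pra}.

For the second claim we use Lemma~\ref{lem:gap}. For expressions $F,m,s$ with $1\le s\le m$, the statement $F\bmod m<s$ is the conjunction of
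\[
\Gap(m,m;\,F-m+1,\,F-s)\quad\text{and}\quad\Gap(m,m;\,s-F,\,m-1-F).
\]
Take a system from Lemma~\ref{lem:sys}. The parameters are $r$ and $u$, and we write $R=r^3$. Require $r\ge128$, $0\le u<R^{2^n+1}$ and $(u-R)\bmod R^2<1$. For $0\le k\le2^n$, require that $u\bmod R^{k+1}$ be less than $rR^k$ if $k$ is a power of two, and less than $R^k$ otherwise. These conditions say that
\[
u=\sum_{i=0}^n v_iR^{2^i}\qquad\text{with } v_0=1\text{ and }0\le v_i<r .
\]

Using $v_0$, write an equation of the system as $Q=0$, where $Q=\sum_{i\le j}q_{ij}v_iv_j$ and $\sum|q_{ij}|\le4$. Let $\epsilon_{ij}$ be $2$ if $i=j$ and $1$ otherwise. Put $E=2^{n+1}$ and
\[
F=u^2\sum_{i\le j}\epsilon_{ij}\,q_{ij}\,R^{E-2^i-2^j}.
\]
The sums $2^i+2^j$ with $i\le j$ are distinct. Expanding therefore gives $F=\sum_k c_kR^k$ with $c_E=2Q$ and $|c_k|\le16r^2\le R/8$. The terms with $k<E$ sum to less than $R^E/4$ in absolute value. Hence
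\[
2F+R^E\equiv4QR^E+\rho\pmod{R^{E+1}},\qquad 0<\rho<2R^E,\quad|4Q|\le R/4 .
\]
So $(2F+R^E)\bmod R^{E+1}<2R^E$ holds iff $Q=0$. Add this requirement for each equation. The resulting conjunction is satisfiable iff the system is. \qed
\end{proof}

\begin{corollary}
\label{cor:real}
The three unsolvable cases of Table~\ref{tab} remain unsolvable if time is dense, if the parameters are real, or both.
\end{corollary}
\begin{proof}
For integer parameters, dense time does not change the feasible regions that we constructed. Loops and paths $\Wait(e)$ have integer durations. A path $\Wait(<e)$ occurs only at the end of a branch, so its duration is an integer whenever the total duration $\theta$ is.

For real parameters, add a location $q$, entered at time $0$, with a loop of duration $1$. For each parameter $\pi$, add the conjuncts $z\ge-\pi$ and $\neg(q\wedge x=0\wedge\pi-1<z<\pi)$ to the property. They hold in all reachable states iff $\pi\in\NN$. Our feasible regions contain only nonnegative valuations, so they are unchanged. \qed
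\end{proof}

\end{document}
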